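\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand\dif{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\LL{\mathbb{L}}
\newcommand\bW{\mathbf{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Decision-changing Imitation of a Wealthy Expert:\\ A Fourth-power Law and a Sharp Threshold for Asymptotic Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copying the changes in an expert's holding is thought to be more affordable for a retail investor than copying the holding itself. We test this view in Wang and Zhao's model of decision-changing imitation, with two added features: the retail investor's wealth must stay nonnegative, and the expert's holding is $L$ times an It\^o process satisfying moment conditions. We prove that, as $L\to\infty$, the least integral disparity attainable from initial wealth $x$ is $(3\sigma^2\Lambda/(8x^2)+o(1))L^4$, where $\sigma$ is the market volatility. The constant $\Lambda$ is the value of a convex variational problem, and is positive exactly when the expert's holding has a nonzero martingale part. The least penalty for imitating the holding itself is only $O(L^2)$. If the volatility of the expert's holding does not vanish at the horizon, there is a sharp threshold in the imitation coefficient $\theta$. For every increasing, differentiable, strictly concave utility with infinite slope at zero and sublinear power growth, the optimal terminal wealth converges in probability to Merton's if and only if $\theta L^4\to0$, and to zero if and only if $\theta L^4\to\infty$. For an expert who follows Merton's constant-proportion rule, we compute $\Lambda$ and the limiting wealth process in the second regime. This process does not depend on the utility, contains a Brownian noise independent of the market, and vanishes like $(T-t)^{1/6+o(1)}$ at the horizon $T$.
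\end{abstract}

\section{Introduction}
Social trading platforms let small investors follow much wealthier ones in real time, and experiments show that the option to copy others increases risk taking \cite{aow}. A basic question for investors and regulators is whether a small investor can afford to follow a large one, and what happens to his/her wealth in the attempt.

Wang and Zhao developed a quantitative theory of imitation by adding a penalty to the Merton problem \cite{merton}. Under \textit{herd behavior}, the penalty is the squared distance between the holdings of a retail investor and a leading expert \cite{herd}. This model has since been extended to mutual influence \cite{mutual} and to regulation \cite{mech}. Under \textit{decision-changing imitation}, the penalty is the \textit{integral disparity}, the squared distance between the rates at which the two holdings change \cite{source}. The work in \cite{source} gives two reasons for the second model. One of them is affordability: a retail investor cannot match a wealthy expert's holding, but can more easily match its adjustments.

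However, affordability cannot be examined within \cite{source}. Both investors there have exponential utility, so the expert's holding is smooth and independent of wealth, and the retail investor may run up unlimited debt. In this work, we require the retail investor to stay solvent, let the expert's holding be $L$ times an It\^o process satisfying moment conditions, and let $L\to\infty$. We find that the comparison between the two kinds of imitation is reversed once the expert's holding has a martingale part.
\begin{itemize}
\item The least integral disparity of a solvent investor then grows like $L^4$, against $O(L^2)$ for the herding penalty. We identify the exact constant without any Markov assumption (Theorem~\ref{th:law}).
\item Suppose that the volatility of the expert's holding does not vanish at the horizon, and that the utility satisfies the standard conditions in Section~\ref{sec:form}. Then imitation is asymptotically harmless if and only if $\theta L^4\to0$, and the terminal wealth tends to zero in probability if and only if $\theta L^4\to\infty$. For $L^{-4}\ll\theta\ll L^{-2}$, herding is harmless while decision-changing imitation is ruinous (Theorems~\ref{th:ruin} and~\ref{th:threshold}).
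\item For Merton's constant-proportion expert, we obtain the constant and the limiting path to ruin in closed form (Theorems~\ref{th:merton} and~\ref{th:path}).
\end{itemize}

The closest mathematical work concerns tracking a diffusive target under a small quadratic cost on the trading rate \cite{rs,mms,gw,crt1,crt2,nv}. The local tradeoff we use, in which the best deviation from a target is an Ornstein--Uhlenbeck process, comes from that literature. Independent Brownian noise also appears in limit theorems for rescaled hedging errors \cite{cf}. In these asymptotic results, the deviation vanishes in the limit and its cost is determined by a given weight or by the frictionless problem. Here the deviation stays of the same order as the investor's wealth, changes the law of that wealth, and is priced by the solvency constraint. Our variational problem contains a liquidation problem with random price impact, of the kind studied in \cite{kp}. To our knowledge, neither the fourth-power law nor the threshold has been obtained before.

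Section~\ref{sec:form} sets up the model. Section~\ref{sec:sol} finds the least disparity, and Section~\ref{sec:asym} studies the resulting wealth. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
The investment period is $\mathcal T:=[0,T]$. Information is given by the augmented filtration of a $d$-dimensional Brownian motion $\bW$, whose first component $W$ drives the risky asset. The interest rate is $r\geqslant0$, the excess return rate is $v$, the volatility is $\sigma>0$, and $\lambda:=v/\sigma$. All processes are progressively measurable, and time integrals without limits are over $\mathcal T$. A \textit{decision} is a dollar holding $P$ with $\int P^2\dif t<\infty$ a.s. It generates the wealth
\begin{equation}
\dif X=(rX+vP)\dif t+\sigma P\dif W,\qquad X(0)=x>0,
\end{equation}
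and it is \textit{solvent} if $X\geqslant0$ on $\mathcal T$ a.s. For a process $\pi$ with $\int\pi^2\dif t<\infty$ a.s., let $G_\pi$ be the wealth process with volatility $\pi$ and unit initial value:
\begin{equation}
\dif G_\pi=G_\pi[(r+\lambda\pi)\dif t+\pi\dif W],\qquad G_\pi(0)=1.
\end{equation}

\subsection{The Leading Expert}
The expert holds $LQ(t)$, where $L\geqslant1$ measures his/her size. Throughout the paper we assume that
\begin{equation}\label{eq:expert}
\dif Q=a\dif t+b\cdot\dif\bW,\qquad \E\int a^2\dif t<\infty,\qquad \E\sup_{t\in\mathcal T}|b(t)|^p<\infty\ \text{ for all }p<\infty.
\end{equation}
We call the expert \textit{active at the horizon} if $\liminf_{t\uparrow T}|b(t)|>0$ a.s.

The main example is the \textit{Merton expert}, who has initial wealth $L$ and keeps a constant fraction $q/\sigma\ne0$ of wealth in the risky asset. This is the rational decision under constant relative risk aversion $\gamma$ when $q=\lambda/\gamma$ \cite{merton}. Here $Q=(q/\sigma)G_q$ and $b=qQe_1$, with $e_1$ the first unit vector. This expert satisfies \eqref{eq:expert} and is active at the horizon. The exponential-utility expert of \cite{source} is the degenerate case $b=0$.

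\subsection{The Retail Investor}
In \cite{source}, decision-changing rates are limits of difference quotients. For a continuous function $f$, the integral of $[(f(t+\Delta t)-f(t))/\Delta t]^2$ tends to $\int\dot f^2\dif t$ as $\Delta t\to0$ if $f$ is absolutely continuous with square-integrable derivative, and to infinity otherwise. Taking $f=P-LQ$, the integral disparity is
\begin{equation}
D(P):=\frac12\E\int u^2\dif t,\qquad\text{where}\quad \dif P=L\dif Q+u\dif t,
\end{equation}
and it is infinite for decisions not of this form. Let $\mathcal U_L(x)$ be the set of solvent decisions with finite disparity. The initial and terminal holdings are free, as in Case~2 of \cite{source}. The first problem asks how closely a solvent investor can follow the expert:
\[
\textbf{Problem 1.}\qquad D_L(x):=\inf_{P\in\mathcal U_L(x)}D(P).
\]

Let the utility $\phi:(0,\infty)\to\mathbf R$ be strictly increasing, strictly concave and continuously differentiable, with
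\begin{equation}\label{eq:utility}
\phi'(0+)=\infty\qquad\text{and}\qquad\phi(y)\leqslant C(1+y^\alpha)\ \text{ for some }C>0,\ \alpha\in(0,1).
\end{equation}
Put $\phi(0):=\phi(0+)\geqslant-\infty$. All utilities with constant relative risk aversion qualify. Given an imitation coefficient $\theta=\theta_L>0$, which may or may not depend on $L$, the optimal investment problem is
\[
\textbf{Problem 2.}\qquad J_L:=\sup_{P\in\mathcal U_L(x)}\E\phi(X(T))-\theta_LD(P).
\]

We call a family $P_L\in\mathcal U_L(x)$ \textit{efficient} if $D(P_L)=D_L(x)+o(L^4)$, and \textit{asymptotically optimal} if it attains $J_L$ up to $o(1)$. Its wealth is denoted by $X_L$. Our results hold for all such families, so they cover exact optimizers and do not require them to exist. Finally, $\bar P$ and $\bar X$ denote the retail investor's rational decision and wealth, which maximize $\E\phi(X(T))$ over all solvent decisions.

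\section{Solution to the Least Disparity Problem}\label{sec:sol}
\subsection{General Experts}
With the convention $0/0=0$, define
\begin{equation}\label{eq:Lambda}
\Lambda(b):=\inf_{\pi,k}\ \E\int\frac{|b(t)|^4}{k(t)G_\pi(t)^2}\dif t,
\end{equation}
where $\pi$ is as above and $k\geqslant0$ satisfies $\int k\dif t\leqslant1$ a.s. This problem is convex in $(G_\pi,k)$.

\begin{theorem}\label{th:law}
For every expert satisfying \eqref{eq:expert} and every $x>0$,
\begin{equation}\label{eq:law}
\lim_{L\to\infty}\frac{D_L(x)}{L^4}=\frac{3\sigma^2\Lambda(b)}{8x^2}.
\end{equation}
The constant $\Lambda(b)$ is finite, and it vanishes if and only if $b=0$ almost everywhere on $\mathcal T\times\Omega$.
\end{theorem}

The formula can be read as follows. The retail investor inherits the expert's fluctuations and must keep undoing them. Suppose that the volatility $\sigma P/X$ of his/her wealth oscillates around $\pi$ with standard deviation $\nu$. The cheapest way to maintain this costs $L^4\sigma^2|b|^4/(8\nu^2X^2)$ per unit time. A larger $\nu$ is cheaper now, but it multiplies the future mean of $X^{-2}$ by $\exp(3\int_0^t\nu^2\dif s)$. The substitution $k=3\nu^2\exp(-3\int_0^t\nu^2\dif s)$ turns this tradeoff into \eqref{eq:Lambda}.

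For comparison, the herding penalty is
\begin{equation}
D^{\mathrm h}(P):=\frac12\E\int(P-LQ)^2\dif t.
\end{equation}
The solvent decision $P=0$ has $D^{\mathrm h}(P)=O(L^2)$. A herding investor can always stay out of the market at a finite penalty, but this option is closed under decision-changing imitation when $b\ne0$.

\subsection{The Merton Expert}
For the Merton expert, put
\begin{equation}\label{eq:const}
\pi^*:=\frac{\lambda+4q}{3},\qquad\omega:=r+\frac{2\lambda q}{3}+\frac{q^2}{3}-\frac{\lambda^2}{6},\qquad g(t):=\int_0^{T-t}\e^{\omega s}\dif s.
\end{equation}

\begin{theorem}\label{th:merton}
For the Merton expert, $\Lambda(b)=q^8g(0)^2/\sigma^4$. Hence, as $L\to\infty$,
\[
D_L(x)\sim\frac{3q^8g(0)^2}{8\sigma^2}\cdot\frac{L^4}{x^2}.
\]
\end{theorem}

Thus, at leading order, a retail investor needs four times the capital to follow an expert who is twice as wealthy with the same disparity.

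\section{Asymptotic Properties of the Retail Investor's Wealth}\label{sec:asym}
\subsection{The Threshold for Ruin}
We first show that following the expert as closely as solvency allows uses up all the wealth.

\begin{theorem}\label{th:ruin}
If the expert is active at the horizon, then $X_L(T)\to0$ in probability for every efficient family.
\end{theorem}

The next theorem determines when risk aversion prevents this outcome.

\begin{theorem}\label{th:threshold}
Suppose that the expert is active at the horizon, and let $P_L$ be asymptotically optimal for Problem~2.
\begin{enumerate}
\item[(i)] $X_L(T)\to\bar X(T)$ in probability if and only if $\theta_LL^4\to0$.
\item[(ii)] $X_L(T)\to0$ in probability if and only if $\theta_LL^4\to\infty$. In this case the family $P_L$ is efficient.
\end{enumerate}
If instead $P_L$ maximizes $\E\phi(X(T))-\theta_LD^{\mathrm h}(P)$ over all solvent decisions up to $o(1)$, then $X_L(T)\to\bar X(T)$ in probability whenever $\theta_LL^2\to0$.
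\end{theorem}

In particular, any fixed $\theta>0$ leads to ruin in the limit, even if $\phi(0)=-\infty$. With $\theta_L=L^{-3}$, the same investor following the same expert is asymptotically unaffected by herding and is ruined by decision-changing imitation. In \cite{source}, the effect of imitation depends on which of the two investors is more risk-averse. The threshold here is the same for every utility satisfying our assumptions.

\subsection{The Path to Ruin}
With $\omega$ and $g$ as in \eqref{eq:const}, define for $t<T$
\[
A(t):=\int_0^t\frac{\dif s}{3g(s)}=\frac13\ln\frac{\int_0^T\e^{\omega s}\dif s}{\int_t^T\e^{\omega s}\dif s}.
\]

\begin{theorem}\label{th:path}
For the Merton expert and every efficient family, $(W,X_L)$ converges in law in $C(\mathcal T;\mathbf R^2)$ to $(W,X_\infty)$, where
\begin{equation}\label{eq:path}
X_\infty(t)=xG_{\pi^*}(t)\exp\Big\{B(A(t))-\frac12A(t)\Big\}\quad(t<T),\qquad X_\infty(T)=0,
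\end{equation}
and $B$ is a Brownian motion independent of $W$. Almost surely, $\ln X_\infty(t)/\ln(T-t)\to1/6$ as $t\uparrow T$.
\end{theorem}

The factor $G_{\pi^*}$ is an ordinary constant-proportion portfolio. The exponential factor is an additional risk that earns no premium. It is created by rapid oscillations of the holding, which is why it becomes independent of the only asset being traded. For $t<T$ we have $\E X_\infty(t)=x\e^{(r+\lambda\pi^*)t}$, so the mean of the limiting wealth gives no warning of the collapse.

\section{Numerical Illustration}\label{sec:num}
We evaluate \eqref{eq:path} with the parameters of \cite{source}: $r=0.04$, $v=0.03$, $\sigma=0.17$ and $T=50$. For a Merton expert with $\gamma=2$, we get $\pi^*=\lambda\approx0.176$ and $\omega=r+\lambda^2/4\approx0.0478$. The entries below are values of the limiting formula, not simulations at finite $L$.
\begin{center}
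\begin{tabular}{l|cccccc}
$t$ & 10 & 25 & 45 & 49 & 49.9 & 49.99\\\hline
Additional volatility $(3g(t))^{-1/2}$ & 0.05 & 0.08 & 0.24 & 0.57 & 1.82 & 5.77\\
Median of $X_\infty(t)/(xG_{\pi^*}(t))$ & 0.99 & 0.96 & 0.78 & 0.61 & 0.42 & 0.28
\end{tabular}
\end{center}
In the median, the imitator is within $5\%$ of the constant-proportion portfolio after half of the period. Most of the loss comes in the final year.

\section{Conclusion}\label{sec:con}
For a solvent investor and a large expert whose holding has a martingale part, the least penalty for imitating changes grows like $L^4$, while that for imitating holdings is $O(L^2)$. If the expert is active at the horizon, the product $\theta L^4$ separates the rational outcome from ruin.

These results are limits as $L\to\infty$, without rates. They concern the integral disparity of \cite{source}, in which decisions are dollar holdings and $\Delta t\to0$ is taken first. If changes are compared only over a fixed step $\Delta t$, staying out of the market costs $O(L^2)$ and the fourth-power law does not hold. This suggests that the frequency at which platforms report experts' holdings is a useful object of regulation. When $\theta L^4$ has a finite positive limit, Theorem~\ref{th:threshold} excludes both extreme outcomes, but we do not identify the limiting wealth.

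\appendices
\section{Preliminaries}
Let $\LL^p$ be the space of processes $f$ with $\E\int|f|^p\dif t<\infty$, and write $\bar u:=u/L^2$. Let $\QQ$ be the risk-neutral measure, with density $Z:=\exp(-\lambda W(T)-\lambda^2T/2)$. A process is \textit{regular} if it is bounded and Lipschitz in $t$, with deterministic constants. Backward moving averages of a bounded process, extended to $t<0$ by a constant within its bounds, are regular, obey the same bounds, and converge to it almost everywhere.

\begin{lemma}\label{le:solv}
The following hold uniformly over solvent decisions with initial wealth $x$.
(a) $\sup_tX(t)$ and $\int P^2\dif t$ are bounded in probability.
(b) For each $\eta_0>0$, the probability that $X(s)\leqslant\eta$ and $X(t)\geqslant\eta_0$ for some $s\leqslant t$ tends to $0$ as $\eta\to0$.
(c) $\phi(X(T))^+$ is uniformly integrable.
\end{lemma}
\begin{proof}
Under $\QQ$, the process $\e^{-rt}X$ is a nonnegative continuous local martingale with quadratic variation $\sigma^2\int_0^t\e^{-2rs}P^2\dif s$. It reaches a level $m>x$ with probability at most $x/m$, and its quadratic variation up to that time has mean at most $m^2$. The maximal inequality, applied from the first time that $X\leqslant\eta$, bounds the $\QQ$-probability in (b) by $\eta\e^{rT}/\eta_0$. Since $\PP\sim\QQ$, (a) and (b) follow. For $\alpha<\alpha'<1$, H\"older's inequality gives $\E X(T)^{\alpha'}\leqslant(x\e^{rT})^{\alpha'}(\E Z^{-\alpha'/(1-\alpha')})^{1-\alpha'}$, which proves (c).
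\end{proof}

\begin{lemma}\label{le:Lambda}
(a) $\Lambda(b)\leqslant T\,\E\int|b|^4\dif t$, and $\Lambda(b)>0$ unless $b=0$ a.e.
(b) $\Lambda$ is continuous on $\LL^4$.
(c) The infimum in \eqref{eq:Lambda} is unchanged if we require
\begin{equation}\label{eq:k}
k=3\nu^2K,\qquad K(t):=\exp\Big(-3\int_0^t\nu^2\dif s\Big),
\end{equation}
with $\pi$ and $\nu$ regular and $\nu$ bounded below by a positive constant.
\end{lemma}
\begin{proof}
(a) For the upper bound, take $\pi=0$ and $k=1/T$. By the Cauchy--Schwarz inequality, the time integral in \eqref{eq:Lambda} is at least $(\int|b|^2\dif t)^2/\sup_tG_\pi^2$. Lemma~\ref{le:solv}(a) bounds $\sup_tG_\pi$ in probability uniformly in $\pi$, which gives positivity.

(b) By H\"older's inequality, $(y,k,G)\mapsto y^4/(kG^2)$ is subadditive on nonnegative triples. A convex combination of processes $G_\pi$ is again of this form. Mixing pairs $(G_\pi,k)$ for $b'$ and for $b-b'$ with weights $1-\delta$ and $\delta$ therefore gives
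\[
\Lambda(b)\leqslant(1-\delta)^{-3}\Lambda(b')+\delta^{-3}T\,\E\int|b-b'|^4\dif t.
\]
The same holds with $b$ and $b'$ exchanged.

(c) Given $(\pi,k)$, let $\pi_m$ be $\pi$ truncated at $\pm m$, and set
\[
\tilde G:=(1-\delta)G_{\pi_m}+\delta\e^{rt},\qquad\tilde k:=(1-\delta)(k\wedge m)+\delta/(2T).
\]
The integrand in \eqref{eq:Lambda} is now at most $2T\delta^{-3}|b|^4$. By dominated convergence, the limit of the cost as $m\to\infty$ is at most $(1-\delta)^{-3}$ times the original cost. The volatility of $\tilde G$ is bounded. Also, $\tilde k$ has the form \eqref{eq:k} with $3\nu^2=\tilde k/(1-\int_0^t\tilde k\dif s)$, which is bounded and bounded away from zero. Finally, replace this volatility and $\nu$ by moving averages. The integrands converge in measure and are bounded in $\LL^2$, so the costs converge.
\end{proof}

A family of It\^o processes $\dif\Theta=\mu\dif t+\zeta\cdot\dif\bW$, indexed by $L$, is \textit{tame} on an interval $I$ if $\sup_I|\Theta|+\int_I(|\mu|+|\zeta|^2)\dif t$ is bounded in probability. For a real number $R$, put $\hat R:=\sqrt L\sin(R/\sqrt L)$, so that $|\hat R|\leqslant\min(|R|,\sqrt L)$.

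\begin{lemma}\label{le:ito}
Let $P_L\in\mathcal U_L(x)$ satisfy $D(P_L)=O(L^4)$. Let $\Theta$ and $V$ be tame on a fixed closed interval $I\subset\mathcal T$, and put $R:=P_L-V$. Then, in probability,
\begin{equation}\label{eq:two}
\int_I\Theta(2\hat R\bar u+|b|^2)\dif t\to0\qquad\text{and}\qquad\int_I\Theta\bar u\dif t\to0.
\end{equation}
In particular,
\begin{equation}\label{eq:unc}
\int_I|b|^2\dif t\leqslant2\Big(\int_IR^2\dif t\Big)^{1/2}\Big(\int_I\bar u^2\dif t\Big)^{1/2}+o_\PP(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $c:=\cos(R/\sqrt L)$ and $F:=2L(1-c)\in[0,4L]$. It\^o's formula gives
\begin{align}
\dif(\Theta F)={}&L^2\Theta(2\hat R\bar u+c|b|^2)\dif t+2\Theta\hat R(L\dif Q-\dif V)\notag\\
&+\Theta c\,(\dif\langle V\rangle-2L\dif\langle Q,V\rangle)+F\dif\Theta+2\hat R\,\dif\langle\Theta,LQ-V\rangle.\label{eq:ito}
\end{align}
After integration over $I$, every term except the first on the right is $O_\PP(L^{3/2})$. Since $0\leqslant1-c\leqslant R^2/(2L)$ and $\int_IR^2\dif t$ is bounded in probability by Lemma~\ref{le:solv}, we may replace $c$ by $1$. This proves the first limit, and $\Theta=1$ gives \eqref{eq:unc}.

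Next, $\dif\hat R=c\,\dif R-\frac12L^{-1/2}\sin(R/\sqrt L)\dif\langle R\rangle$. It\^o's formula for $\Theta\hat R$ gives in the same way $\int_I\Theta cu\dif t=O_\PP(L^{3/2})$. Since $1-c\leqslant|R|/\sqrt L$ and $\bar u$ is bounded in $\LL^2$, the second limit follows.
\end{proof}

\section{The Upper Bound in Theorem~\ref{th:law}}\label{ap:upper}
\textit{Step 1: a solvent decision.} Fix an integer $n\geqslant4$ and put $M:=\sqrt{2n+3}$. On $(-M,M)$, let $p_n$ be the probability density proportional to $w(z)^n$, where $w(z):=M^2-z^2$. Define
\[
S:=-p_n'/p_n=2nz/w,\qquad\mathcal Af:=f''-Sf'.
\]
The integrals $c_n:=\int_{-1}^1(1-y^2)^n\dif y$ satisfy $c_n/c_{n-1}=2n/(2n+1)$. Hence $p_n$ has mean $0$ and variance $1$. Integration by parts and the identity $S'=2n/w+S^2/n$ give its Fisher information:
\[
\mathcal I_n:=\int_{-M}^MS^2p_n\dif z=\int_{-M}^MS'p_n\dif z=\frac{n(2n+1)}{(n-1)(2n+3)}\longrightarrow1\quad(n\to\infty).
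\]

Let $\pi,\nu$ be as in Lemma~\ref{le:Lambda}(c). Starting from $(X,z)=(x,0)$, solve
\begin{equation}\label{eq:sys}
\dif X=X[(r+\lambda\psi)\dif t+\psi\dif W],\qquad\dif z=-\tfrac12|\Gamma|^2S(z)\dif t+\Gamma\cdot\dif\bW,
\end{equation}
where $\psi:=\pi+\nu z$ and $\Gamma:=(\sigma Lb/X-\psi^2e_1)/\nu$. The coefficients are locally Lipschitz on $(0,\infty)\times(-M,M)$, so a solution exists until it leaves this domain.

In this appendix, $\mathcal O(L^j)$ denotes a process whose supremum norm, divided by $L^j$, has every moment bounded uniformly in $L$. Since $\psi$ is bounded, $X$ and $1/X$ are $\mathcal O(1)$, and
\begin{equation}\label{eq:rho}
\varrho:=\frac{|\Gamma|^2}{L^2}=\frac{\sigma^2|b|^2}{\nu^2X^2}+\mathcal O(L^{-1}).
\end{equation}
For $f\in C^2(-M,M)$,
\begin{equation}\label{eq:gen}
\dif f(z)=\tfrac12L^2\varrho\,\mathcal Af(z)\dif t+f'(z)\Gamma\cdot\dif\bW.
\end{equation}
For $f=w^{-2}$ we have $\mathcal Af=4w^{-3}-8(n-3)z^2w^{-4}\leqslant C-S^4/C$, with $C$ depending only on $n$. Localizing \eqref{eq:gen} shows that $z$ does not reach $\pm M$ on $\mathcal T$, and that
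\begin{equation}\label{eq:S4}
\E\int\varrho S(z)^4\dif t\leqslant C_n\Big(L^{-2}+\E\int\varrho\dif t\Big).
\end{equation}

The decision $P:=X\psi/\sigma$ has wealth $X>0$. Its diffusion coefficient is $(X/\sigma)(\psi^2e_1+\nu\Gamma)=Lb$, and its drift is
\[
u+La=\frac X\sigma\big[\psi(r+\lambda\psi)+\dot\pi+\dot\nu z+\psi\nu\Gamma_1\big]-\frac{X\nu}{2\sigma}L^2\varrho S(z).
\]
The first term on the right is $\mathcal O(L)$. From \eqref{eq:rho}, \eqref{eq:S4} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cost}
\frac12\E\int\bar u^2\dif t=\frac18\E\int|b|^2\varrho S(z)^2\dif t+o(1)
\leqslant\frac18\Big(\E\int|b|^4\varrho\dif t\Big)^{1/2}\Big(\E\int\varrho S(z)^4\dif t\Big)^{1/2}+o(1).
\end{equation}
So $P\in\mathcal U_L(x)$ and $D(P)=O(L^4)$. The same construction can be started at a stopping time $\tau$, on an event in $\mathcal F_\tau$ on which $\eta\leqslant X(\tau)\leqslant1/\eta$ and $|z(\tau)|\leqslant1$, for a fixed $\eta>0$. Then \eqref{eq:S4} and \eqref{eq:cost} hold with the integrals restricted to that event and to $[\tau,T]$, uniformly in $\tau$ and the event.

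\textit{Step 2: averaging.} We use the standard Poisson-equation argument. Let $\chi$ be bounded and continuous on $(-M,M)$, with mean zero under $p_n$. Then $\mathcal Af=\chi$ is solved by $f'(z)=p_n(z)^{-1}\int_{-M}^z\chi p_n\dif y$. This derivative is bounded, because $p_n$ is monotone on each half of the interval. Applying \eqref{eq:gen} on each step of a bounded adapted step process $\Theta$ gives
\begin{equation}\label{eq:av1}
\E\int\Theta\varrho\chi(z)\dif t\to0.
\end{equation}
Since $\varrho$ is bounded in $\LL^2$, this extends to every fixed $\Theta\in\LL^2$.

In the rest of this step and in Step 3, assume that $b\neq0$ a.e. Then the processes $\Theta|b|^2/\nu^2$ with bounded $\Theta$ are dense in $\LL^2$. By \eqref{eq:rho} and \eqref{eq:av1},
\begin{equation}\label{eq:av2}
\E\int\Theta X^{-2}\chi(z)\dif t\to0\qquad\text{for every fixed }\Theta\in\LL^2.
\end{equation}

\textit{Step 3: the limiting cost.} Let $K$ be as in \eqref{eq:k} and $H:=x^2KG_\pi^2/X^2$. Then $H(0)=1$ and
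\[
\dif H=H\big[3\nu^2(z^2-1)-2(\lambda-\pi)\nu z\big]\dif t-2H\nu z\dif W.
\]
Let $\Xi$ be a bounded martingale, with $\dif\Xi=\zeta\cdot\dif\bW$. Then $\int|\zeta|^2\dif t$ has all moments, and
\[
\E[\Xi(t)H(t)]-\Xi(0)=\E\int_0^tH\big[3\Xi\nu^2(z^2-1)-2\nu\big((\lambda-\pi)\Xi+\zeta_1\big)z\big]\dif s.
\]
This tends to $0$ by \eqref{eq:av2} with $\chi=z^2-1$ and $\chi=z$. Since $H=\mathcal O(1)$, it follows that $H(t)\to1$ weakly in $L^2(\Omega)$ for each $t$. Therefore
\[
\E\int|b|^2\varrho\dif t=\frac{3\sigma^2}{x^2}\E\int\frac{|b|^4H}{kG_\pi^2}\dif t+o(1)\longrightarrow\frac{3\sigma^2}{x^2}\E\int\frac{|b|^4}{kG_\pi^2}\dif t.
\]
Apply \eqref{eq:av1} with $\Theta=|b|^2$ and with $\chi$ equal to $S^2\wedge N$ minus its mean. The truncation error is small uniformly in $L$, because
\[
\E\int|b|^2\varrho(S^2-N)^+\dif t\leqslant N^{-1/2}\Big(\E\int|b|^8\varrho\dif t\Big)^{1/4}\Big(\E\int\varrho S^4\dif t\Big)^{3/4}.
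\]
By \eqref{eq:cost},
\[
\frac{D(P)}{L^4}\longrightarrow\mathcal I_n\frac{3\sigma^2}{8x^2}\E\int\frac{|b|^4}{kG_\pi^2}\dif t.
\]
Letting $n\to\infty$ and using Lemma~\ref{le:Lambda}(c) proves the upper bound in \eqref{eq:law} when $b\ne0$ a.e.

\textit{Step 4: general $b$.} For all but countably many $\varepsilon>0$, we have $b+\varepsilon e_1\neq0$ a.e. Follow the expert $Q+\varepsilon W$ with capital $(1-\delta)x$, follow the expert $-\varepsilon W$ with capital $\delta x$, and add the two decisions. The sum lies in $\mathcal U_L(x)$, and Minkowski's inequality gives
\[
\limsup_{L\to\infty}\frac{D_L(x)^{1/2}}{L^2}\leqslant\sqrt{\frac38}\,\frac\sigma x\Big[\frac{\Lambda(b+\varepsilon e_1)^{1/2}}{1-\delta}+\frac{\Lambda(\varepsilon e_1)^{1/2}}{\delta}\Big].
\]
Let $\varepsilon\to0$ using Lemma~\ref{le:Lambda}(b), and then let $\delta\to0$.\qed

\section{The Lower Bound in Theorem~\ref{th:law} and Proof of Theorem~\ref{th:merton}}\label{ap:lower}
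\textit{Step 1: test pairs.} We call $(h,\beta)$ a \textit{test pair} if $0\leqslant\beta\leqslant|b|^2$, the process $h$ is continuous on $\mathcal T$ and positive on $[0,T)$,
\begin{equation}\label{eq:h}
\dif h=\Big[h\Big(r+\frac32\pi^2-\frac12|\zeta|^2\Big)-\beta\Big]\dif t+h\zeta\cdot\dif\bW,\qquad\pi:=\frac{\lambda+2\zeta_1}{3},
\end{equation}
and $\sup_th+\int|\zeta|^2\dif t$ has all moments. For any positive wealth process $Y$ with volatility $\psi$, It\^o's formula gives
\begin{equation}\label{eq:ver}
\dif(h^2Y^{-2})=Y^{-2}\big[3h^2(\psi-\pi)^2-2h\beta\big]\dif t+2h^2Y^{-2}(\zeta-\psi e_1)\cdot\dif\bW.
\end{equation}
Take $Y=G_\pi$, $K(t)=\exp(-\int_0^t\beta/h\,\dif s)$ and $k=K\beta/h$, so that $\int k\dif t\leqslant1$. By \eqref{eq:ver}, the process $h^2/(KG_\pi^2)+\int_0^t\beta^2/(kG_\pi^2)\dif s$ is a nonnegative local martingale on $[0,T)$. Hence
\begin{equation}\label{eq:hL}
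\Lambda(\sqrt\beta\,e_1)\leqslant h(0)^2.
\end{equation}

\textit{Step 2: an identity for the disparity.} Fix a test pair, a number $\varepsilon>0$ and a regular process $\tilde\pi$. For $P\in\mathcal U_L(x)$, put
\begin{equation}\label{eq:defs}
Y:=X+\varepsilon\e^{rt},\quad\psi:=\frac{\sigma P}{Y},\quad V:=\frac{\tilde\pi Y}{\sigma},\quad R:=P-V=\frac Y\sigma(\psi-\tilde\pi),\quad\kappa:=\frac{3\sigma^2h}{2Y^2}.
\end{equation}
Then $Y\geqslant\varepsilon$ is a wealth process with volatility $\psi$. The bounds $\ln Y\geqslant\ln\varepsilon$ and $\lambda\psi\leqslant\psi^2/4+\lambda^2$ give
\[
\int_0^t\psi^2\dif s\leqslant C_\varepsilon+4\int_0^t\psi\dif W.
\]
By localization and the Burkholder--Davis--Gundy inequality, every moment of $\int\psi^2\dif t$ is bounded uniformly in $P$ and $L$. In particular, we may take expectations in \eqref{eq:ver}:
\begin{equation}\label{eq:ver2}
\E\int Y^{-2}\big[2h\beta-3h^2(\psi-\pi)^2\big]\dif t\geqslant\frac{h(0)^2}{(x+\varepsilon)^2}-\frac{\E h(T)^2}{\varepsilon^2}.
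\end{equation}

Now use \eqref{eq:ito} with $\Theta=\kappa$. The drift and diffusion coefficients of $V$ are bounded by $CY(1+|\psi|)$. The drift of $\kappa$ is bounded by $CY^{-2}[\beta+h(1+|\zeta|^2+\psi^2)]$, and its diffusion coefficient by $CY^{-2}h(|\zeta|+|\psi|)$. So only nonpositive powers of $Y$ occur in the remainder terms of \eqref{eq:ito}. By H\"older's inequality, the stochastic integrals are martingales, and the boundary and remainder terms have expectation $O(L^{3/2})$. Moreover, $\kappa(1-c)\leqslant3h(\psi-\tilde\pi)^2/(4L)$. Thus, uniformly over $P\in\mathcal U_L(x)$,
\[
\E\int\kappa(2\hat R\bar u+|b|^2)\dif t=O(L^{-1/2}).
\]
Define
\[
\mathcal R(P):=\frac12\E\int\big[(\bar u+\kappa\hat R)^2+\kappa^2(R^2-\hat R^2)\big]\dif t\geqslant0.
\]
Expanding the square gives $D(P)/L^4=\mathcal R(P)+\frac12\E\int(\kappa|b|^2-\kappa^2R^2)\dif t+O(L^{-1/2})$, that is,
\begin{equation}\label{eq:id}
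\frac{D(P)}{L^4}=\mathcal R(P)+\frac{3\sigma^2}{8}\E\int Y^{-2}\big[2h|b|^2-3h^2(\psi-\tilde\pi)^2\big]\dif t+O(L^{-1/2}).
\end{equation}

\textit{Step 3: existence of test pairs.} We use the following result of Kobylanski \cite[Theorem~2.3]{kob}. If $f(t,y,\zeta)$ is progressively measurable, continuous in $(y,\zeta)$ and bounded in absolute value by $C(1+|\zeta|^2)$, then the equation $\dif y=-f\dif t+\zeta\cdot\dif\bW$ with a bounded terminal value has a solution with $y$ bounded and $\zeta\in\LL^2$. For such a solution, It\^o's formula for $\e^{Ny}$ with $N$ large and the Burkholder--Davis--Gundy inequality show that $\int|\zeta|^2\dif t$ has all moments.

Fix $\delta,m>0$. Put $\beta:=|b|^2\wedge m$, $c_0:=r+\lambda^2/3$ and $y_0:=\ln\delta-c_0T$. Apply the result with $y(T)=\ln\delta$ and
\[
f=\beta\e^{-\max(y,y_0)}-r+|\zeta|^2-(\lambda+2\zeta_1)^2/6.
\]
Since $f+|\zeta|^2/2\geqslant-c_0$, the bounded process $\e^{c_0t-y(t)}$ is a submartingale. Hence $y\geqslant y_0$, and the truncation is inactive. It follows that $h:=\e^y$ is bounded, satisfies \eqref{eq:h}, and has $h(T)=\delta$.

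\textit{Step 4: the lower bound.} For this test pair, $h^2Y^{-2}$ is bounded and $\psi$ is bounded in $\LL^2$. So replacing $\tilde\pi$ by $\pi$ in the integral in \eqref{eq:id} causes an error that tends to $0$ as $\tilde\pi\to\pi$ in $\LL^2$, uniformly in $P$ and $L$. Regular processes are dense in $\LL^2$, and $|b|^2\geqslant\beta$. Hence \eqref{eq:hL}, \eqref{eq:ver2} and \eqref{eq:id} give
\[
\liminf_{L\to\infty}\frac{D_L(x)}{L^4}\geqslant\frac{3\sigma^2}{8}\Big[\frac{\Lambda(\sqrt\beta\,e_1)}{(x+\varepsilon)^2}-\frac{\delta^2}{\varepsilon^2}\Big].
\]
Let $\delta\to0$, then $m\to\infty$ using Lemma~\ref{le:Lambda}(b), and then $\varepsilon\to0$. Together with Appendix~\ref{ap:upper} and Lemma~\ref{le:Lambda}(a), this proves Theorem~\ref{th:law}.\qed

\begin{proof}[Proof of Theorem~\ref{th:merton}]
Take $\beta:=|b|^2=q^2Q^2$ and $h:=\beta g$. We have
\[
\dif\beta=\beta[(2r+2\lambda q+q^2)\dif t+2q\dif W],\qquad\dot g=-\omega g-1.
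\]
By \eqref{eq:const}, $2r+2\lambda q+q^2-\omega=r+\frac32(\pi^*)^2-2q^2$. So $(h,\beta)$ is a test pair with $\zeta=2qe_1$, $\pi=\pi^*$ and $h(T)=0$. Taking $\tilde\pi=\pi^*$ in \eqref{eq:id} and using \eqref{eq:ver2}, we obtain for each $\varepsilon>0$
\begin{equation}\label{eq:slack}
\frac{D(P)}{L^4}\geqslant\mathcal R(P)+\frac{3\sigma^2h(0)^2}{8(x+\varepsilon)^2}-O(L^{-1/2}).
\end{equation}
Theorem~\ref{th:law} now gives $\Lambda(b)\geqslant h(0)^2$, and \eqref{eq:hL} gives the reverse inequality. Finally, $h(0)=q^4g(0)/\sigma^2$.
\end{proof}

\section{Proof of Theorem~\ref{th:ruin}}
Suppose that $\PP(X_L(T)>\eta_0)\geqslant3p_0$ along a sequence $L\to\infty$, for some $\eta_0,p_0>0$. By Lemma~\ref{le:solv} and activity at the horizon, there is $\eta\in(0,T)$ such that the event
\[
\Omega_L:=\Big\{\eta\leqslant X_L\leqslant1/\eta\text{ on }\mathcal T,\quad\int P_L^2\dif t\leqslant1/\eta,\quad|b|\geqslant\eta\text{ on }[T-\eta,T)\Big\}
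\]
has probability at least $2p_0$ along the sequence. For $j\geqslant1$, put $\ell_j:=2^{-j}\eta$ and
\[
I_j':=[T-\ell_j,\,T-\tfrac34\ell_j],\qquad I_j'':=[T-\tfrac34\ell_j,\,T-\tfrac12\ell_j],\qquad I_j:=I_j'\cup I_j''.
\]
The intervals $I_j$ have disjoint interiors. Let $\tau_j$ be the first time in $I_j'$ at which $\eta\leqslant X_L\leqslant1/\eta$ and $\sigma|P_L|\leqslant\ell_j^{-1/2}X_L$. Let $E_j$ be the event that such a time exists, and put $\tau_j:=T$ off $E_j$.

We first use efficiency to bound the disparity after $\tau_j$. On $E_j$, switch at time $\tau_j$ to the decision defined by \eqref{eq:sys} with $n=4$, $\pi=0$ and $\nu=\ell_j^{-1/2}$. Start it from the current wealth and from $z=\sigma P_L/(\nu X_L)\in[-1,1]$. The holding does not jump, so the modified decision lies in $\mathcal U_L(x)$. After the switch, $\int_{\tau_j}^T\psi^2\dif t\leqslant M^2$. Hence the moments of the supremum of $1/X$ over $[\tau_j,T]$ are bounded on $E_j$ independently of $j$ and $L$. By \eqref{eq:rho},
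\[
\E\Big[\mathbf 1_{E_j}\int_{\tau_j}^T(1+|b|^4)\varrho\dif t\Big]\leqslant C\ell_j^2+o(1).
\]
Here and below, $C$ may depend on $\eta$ but not on $j$, and $o(1)$ refers to $L\to\infty$ with $j$ fixed. By \eqref{eq:S4} and \eqref{eq:cost}, the modified part of the decision contributes at most $(C\ell_j^2+o(1))L^4$ to the disparity. Since $P_L$ is efficient, the part that was replaced obeys the same bound. Thus, with $\bar u$ now belonging to $P_L$,
\begin{equation}\label{eq:U}
U_j:=\ell_j^{-2}\mathbf 1_{E_j}\int_{I_j''}\bar u^2\dif t\qquad\text{satisfies}\qquad\E U_j\leqslant C+o(1).
\end{equation}

On $\Omega_L\setminus E_j$, we have $\sigma|P_L|>\eta\ell_j^{-1/2}$ throughout $I_j'$, so $\int_{I_j}P_L^2\dif t\geqslant\eta^2/(4\sigma^2)$. On $\Omega_L\cap E_j$, inequality \eqref{eq:unc} with $V=0$ and $I=I_j''$ gives
\[
\frac{\eta^2\ell_j}{4}\leqslant2\ell_j\Big(U_j\int_{I_j}P_L^2\dif t\Big)^{1/2}+o_\PP(1).
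\]
With $c_\eta:=\min(\eta/(2\sigma),\eta^2/8)$, in both cases
\[
c_\eta\leqslant(1+U_j)^{1/2}\Big(\int_{I_j}P_L^2\dif t\Big)^{1/2}+o_\PP(1)\qquad\text{on }\Omega_L.
\]
Fix $N$ and sum over $j\leqslant N$. By the Cauchy--Schwarz inequality,
\[
Nc_\eta\leqslant\eta^{-1/2}\Big(\sum_{j\leqslant N}(1+U_j)\Big)^{1/2}+o_\PP(1)\qquad\text{on }\Omega_L.
\]
For large $L$, the last sum is therefore at least $\eta N^2c_\eta^2/4$ with probability at least $p_0$. By \eqref{eq:U}, $p_0\eta N^2c_\eta^2/4\leqslant N(1+C)$. This is false for large $N$.\qed

\section{Proof of Theorem~\ref{th:threshold}}
We recall the martingale solution of the Merton problem \cite{kls}. Concavity and \eqref{eq:utility} give $(\phi')^{-1}(y)\leqslant2+Cy^{-1/(1-\alpha)}$. So there is $y>0$ for which $\bar X(T)=(\phi')^{-1}(yZ)$ satisfies $\E_\QQ\bar X(T)=x\e^{rT}$. This positive function of $W(T)$ is the optimal terminal wealth. It is replicated by a wealth process $\bar X=xG_{\bar\pi}$ such that $\e^{-rt}\bar X$ is a $\QQ$-martingale. The value $\bar J:=\E\phi(\bar X(T))$ is finite.

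Write $C_*:=3\sigma^2\Lambda(b)/8$. The investor can keep an amount $\delta\in(0,x)$ in the risk-free asset and imitate efficiently with the rest. By Theorem~\ref{th:law},
\begin{equation}\label{eq:J}
J_L\geqslant\phi(\delta)-\theta_LL^4\Big[\frac{C_*}{(x-\delta)^2}+o(1)\Big].
\end{equation}
Since $\E\phi(X_L(T))\leqslant\bar J$, it follows that
\begin{equation}\label{eq:Dopt}
\frac{D(P_L)}{L^4}\leqslant\frac{C_*}{(x-\delta)^2}+\frac{\bar J-\phi(\delta)+o(1)}{\theta_LL^4}+o(1).
\end{equation}

\textit{Sufficiency in (i).} Suppose that $\theta_LL^4\to0$. Choose regular $\pi_m$ with $\int(\pi_m-\bar\pi)^2\dif t\to0$ in probability. Keep $\delta$ in the risk-free asset, and invest $x-\delta$ according to \eqref{eq:sys} with $n=4$, $\pi=\pi_m$ and $\nu=1/m$. For each $m$ the disparity is $O(L^4)$, so we can let $m\to\infty$ slowly enough with $L$ that the penalty tends to $0$. As $|\psi-\pi_m|\leqslant M/m$, the terminal wealth converges in probability to $\delta\e^{rT}+(1-\delta/x)\bar X(T)$. Fatou's lemma and concavity, followed by $\delta\to0$, give $\liminf J_L\geqslant\bar J$. Hence $\E\phi(X_L(T))\to\bar J$.

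Since $\E_\QQ X_L(T)\leqslant x\e^{rT}$, the nonnegative random variable
\[
\phi(\bar X(T))+\phi'(\bar X(T))\big(X_L(T)-\bar X(T)\big)-\phi(X_L(T))
\]
has mean at most $\bar J-\E\phi(X_L(T))$, which tends to $0$. Strict concavity gives $X_L(T)\to\bar X(T)$ in probability.

The statement on herding follows in the same way from the decisions $(x-\delta)\pi_mG_{\pi_m}/\sigma$, each of which has $D^{\mathrm h}=O(L^2)$.

\textit{Necessity in (i).} Suppose that $X_L(T)\to\bar X(T)$ in probability, while $\theta_LL^4$ is bounded away from zero along a sequence. Along this sequence, $D(P_L)=O(L^4)$ by \eqref{eq:Dopt}. Since $\E_\QQ X_L(T)\leqslant\E_\QQ\bar X(T)$, Scheff\'e's lemma gives convergence in $L^1(\QQ)$. Under $\QQ$, the process $\e^{-rt}(X_L-\bar X)$ is a continuous local martingale and a supermartingale, and it starts at $0$. By the maximal inequality it tends to $0$ uniformly in probability, and hence so does its quadratic variation. Thus $\int(P_L-\bar P)^2\dif t\to0$ in probability.

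A fixed backward moving average $V$ of $\bar P$ is tame, so \eqref{eq:unc} gives
\[
\int|b|^2\dif t\leqslant2\Big(\int(\bar P-V)^2\dif t\Big)^{1/2}\Big(\int\bar u^2\dif t\Big)^{1/2}+o_\PP(1).
\]
The second factor is bounded in probability, and the first can be made arbitrarily small in probability. Hence $b=0$ a.e., which contradicts activity at the horizon.

\textit{Part (ii).} If $\theta_LL^4\to\infty$, then \eqref{eq:Dopt} with $\delta\to0$ shows that $P_L$ is efficient, and Theorem~\ref{th:ruin} applies. Conversely, suppose that $X_L(T)\to0$ in probability and $\theta_LL^4\to\bar\theta<\infty$ along a sequence. Lemma~\ref{le:solv}(c) and Theorem~\ref{th:law} give $\limsup J_L\leqslant\phi(0)-\bar\theta C_*/x^2$ along this sequence. By \eqref{eq:J}, $\phi(0)$ is then finite, and
\[
\phi(\delta)-\phi(0)\leqslant\bar\theta C_*\big[(x-\delta)^{-2}-x^{-2}\big]=O(\delta).
\]
This contradicts $\phi'(0+)=\infty$.\qed

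\section{Proof of Theorem~\ref{th:path}}
Use the test pair from the proof of Theorem~\ref{th:merton} and the notation \eqref{eq:defs} with $\tilde\pi=\pi^*$. By efficiency and \eqref{eq:slack}, $\limsup_L\mathcal R(P_L)\leqslant C\varepsilon$ for each $\varepsilon>0$. We can therefore let $\varepsilon=\varepsilon_L\to0$ slowly enough that $\mathcal R(P_L)\to0$. Since $-y/3\leqslant\sin y\leqslant y$ for $y\geqslant0$, we have $(R-\hat R)^2\leqslant2(R^2-\hat R^2)$. Consequently,
\begin{equation}\label{eq:fb}
\kappa(R-\hat R)\to0\qquad\text{and}\qquad\bar u+\kappa R\to0\qquad\text{in }\LL^2.
\end{equation}

Fix $t_0<T$ and put $\xi:=\psi-\pi^*=\sigma R/Y$. By Lemma~\ref{le:solv}(a), the processes $V$, $1/h$ and $Y/h$ are tame on $[0,t_0]$, and $\sup_{[0,t_0]}1/\kappa$ and $\int R^2\dif t$ are bounded in probability. So \eqref{eq:fb} allows us to replace $\hat R$ by $R$, and then $\bar u$ by $-\kappa R$, in \eqref{eq:two}. Take $\Theta=1/h$ in the first limit and $\Theta=Y/h$ in the second. Since
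\[
2\kappa R^2/h=3\xi^2,\qquad|b|^2/h=1/g,\qquad Y\kappa R/h=3\sigma\xi/2,
\]
we obtain, in probability and for every $t\leqslant t_0$,
\[
\int_0^t\xi^2\dif s\to A(t)\qquad\text{and}\qquad\int_0^t\xi\dif s\to0.
\]
Both limits are uniform on $[0,t_0]$, the first by monotonicity and the second by the equicontinuity that the Cauchy--Schwarz inequality provides.

Continuous local martingales that start at zero, and whose covariation matrices converge in probability to a continuous deterministic function, converge in law to the Gaussian martingale with that covariation \cite[Theorem~7.1.4]{ek}. Thus $(W,\int_0^\cdot\xi\dif W)$ converges in law on $[0,t_0]$ to $(W,B\circ A)$, with $B$ independent of $W$. The identity
\[
\ln\frac{Y(t)}{(x+\varepsilon_L)G_{\pi^*}(t)}=(\lambda-\pi^*)\int_0^t\xi\dif s-\frac12\int_0^t\xi^2\dif s+\int_0^t\xi\dif W
\]
now gives the asserted convergence on $[0,t_0]$.

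As $t\uparrow T$, we have $A(t)=-\frac13\ln(T-t)+O(1)$, and $B(A(t))/A(t)\to0$ a.s. This proves the exponent $1/6$ and the continuity of $X_\infty$ at $T$. Finally, for $\eta,\eta_0>0$, Lemma~\ref{le:solv}(b) gives
\[
\limsup_{L\to\infty}\PP\Big(\sup_{[t_0,T]}X_L>\eta_0\Big)\leqslant\PP(X_\infty(t_0)\geqslant\eta)+\epsilon(\eta),
\]
where $\epsilon(\eta)$ does not depend on $t_0$ and tends to $0$ with $\eta$. Letting $t_0\uparrow T$ and then $\eta\to0$ extends the convergence to $\mathcal T$.\qed

\end{document}
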